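\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,framed,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}

\title{Finding Non-defective Items with Adaptive Quantum Group Tests: The Exact Threshold under Additive Noise and the Optimal Order under Dilution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A population of $N$ items contains a known number $K$ of defective items, and $L$ non-defective items are to be found by group tests. We study this problem when the tests are adaptive and pools may be tested in quantum superposition. The tests suffer additive noise (false positives, rate $q$) and dilution noise (false negatives, rate $u$). The noise is drawn once per test, and all other operations are perfect. Let $\alpha=L/(N-K+1)$, and suppose that $L$ and $\alpha K$ tend to infinity. Without dilution, and for every fixed $q<1$, we prove that the optimal probability of success jumps from $0$ to $1$ at
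\[
\frac{\sqrt{K}\,\arcsin\sqrt{\alpha}}{1-q}
\]
tests. A polynomial-time algorithm attains this threshold. In particular, identifying the whole defective set with noiseless tests takes $(\pi/2+o(1))\sqrt K$ tests when $K$ and $N-K$ tend to infinity. To our knowledge, only the order of this quantity was known. We also prove that the order $\Theta(\sqrt{\alpha K})$ is unchanged for all $u,q\le 1/2$, so the quantum speed-up survives constant noise of both kinds. The leading constant under dilution remains open.
\end{abstract}

\section{Introduction}\label{sec:intro}
In group testing \cite{Dorfman,AJS}, $K$ out of $N$ items are defective, and a test on a pool of items reports whether the pool contains a defective one. The usual goal is to identify all the defective items with few tests. Often less is needed. A radio that is looking for free channels, or a factory that has to fill an order, only needs some number $L$ of items that are not defective.

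Sharma and Murthy \cite{SM13,SM15} studied this \emph{non-defective subset recovery} problem under additive and dilution noise. They asked how the number of tests depends on $L$, what each kind of noise costs, and whether tractable algorithms can reach the information theoretic limit. For non-adaptive random pools, the algorithms of \cite{SM15} come within a factor $O(\log^2K)$ of the lower bounds of \cite{SM13}. Sharp noiseless results for a related one-sided criterion, in which almost all non-defective items must be found, appear in \cite{MS25}.

In this paper we take up these questions for \emph{quantum} group tests, which can be applied to a superposition of pools. We find the exact dependence on $L$ and on the additive noise. The viewpoint of \cite{SM15} also helps with the usual goal. Our algorithms gradually enlarge a superposition of non-defective subsets, and continuing until nothing is left to add turns out to be an optimal way to identify the defective set.

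Earlier work on quantum group testing concerns noiseless tests. For identifying the defective set, Ambainis and Montanaro \cite{AM} gave an algorithm with $O(K\log K)$ tests and a lower bound of $\Omega(\sqrt K)$. Belovs \cite{Belovs} showed that $O(\sqrt K)$ tests suffice. His proof solves the dual adversary program, which gives neither the leading constant nor an efficient circuit. An efficient algorithm for a gapped decision version was found in \cite{ABRW}. Montanaro and Shao \cite{MSh} used it to identify the defective set efficiently, with extra logarithmic factors in the number of tests. More is known for unstructured search. There, Grover's constant $\pi/4$ is optimal \cite{Grover,Zalka}, and the speed-up disappears if each query fails with constant probability \cite{RS}. We know of no earlier result on the leading constant, on noisy tests, or on general $L$ in quantum group testing.

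Put $\alpha=L/(N-K+1)$ and $M_0=\sqrt K\arcsin\sqrt\alpha$. Let $u$ and $q$ be the dilution and additive noise rates in the model of Section~\ref{sec:model}, and suppose that $L\to\infty$ and $\alpha K\to\infty$. Our contributions are the following.
\begin{itemize}
\item We give an adaptive algorithm, \textbf{ZeAl}, that uses $O(M_0)$ tests for all $u,q\le1/2$, with $O(N)$ gates per test. It needs only an upper bound $K$ on the number of defective items. With $O(\sqrt K)$ noisy tests it identifies the whole defective set.
\item For $u=0$, fixed $q<1$ and known $K$, we give a polynomial-time adaptive algorithm, \textbf{WaAl}, that uses $(1+o(1))M_0/(1-q)$ tests.
\item We prove a matching strong converse. For fixed $\epsilon>0$ and $q<1$, every quantum algorithm that uses $(1-\epsilon)M_0/(1-q)$ tests fails with probability tending to one on a random defective set.
\item We show that adaptivity is needed: an algorithm with $r$ rounds uses $\Omega(\alpha K/r)$ tests.
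\end{itemize}

Several ingredients come from earlier work. \textbf{ZeAl} uses the Zeno effect as in interaction-free measurement \cite{EV,Kwiat}, which was applied to search in \cite{RG}. It also uses the Fourier sampling step of \cite{BV,AM}. Growing a superposition of subsets in steps of one standard deviation is the idea of the wildcard search algorithm of \cite{AM}. Moving between nearby states by alternating measurements comes from \cite{MW,BKS}. The converse is a multiplicative adversary argument in the sense of \cite{Amb,Spalek}. The exact constant comes from two new steps: a wave packet that moves at the largest possible speed and reveals its own faults (Proposition~\ref{prop:packet}), and an operator identity that bounds this speed (Proposition~\ref{prop:op}).

Section~\ref{sec:model} defines the model. Section~\ref{sec:alg} presents the algorithms and the main results, Section~\ref{sec:disc} discusses them, and Section~\ref{sec:proofs} proves them. Section~\ref{sec:concl} concludes. Supporting proofs are in the Appendix.

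\noindent\textbf{Notation:} We write $[N]=\{1,\dots,N\}$, and $C+i$, $C-i$ for adding an element to a set and removing one. The basis states of $N$ qubits are written $\ket S$ with $S\subseteq[N]$. The real rotation $R(\varphi)$ of one qubit maps $\ket0$ to $\cos\varphi\ket0+\sin\varphi\ket1$. A gate is a one- or two-qubit operation. The symbol $\|\cdot\|$ denotes the Euclidean or the operator norm. The indicator of an event is $\ind_{\{\cdot\}}$, and $\ind_{\{H\le a\}}$ is a spectral projector of a Hermitian operator $H$.

\section{Signal Model}\label{sec:model}
Let $D\subset[N]$ be the defective set. Unless stated otherwise, $|D|=K$ and $K$ is known. We use the noise model of \cite{SM15}. For each test, a set $A\subseteq[N]$ of participating items is drawn by including every item independently with probability $1-u$. A bit $\omega$ is also drawn, equal to $1$ with probability $q$. These draws are independent of each other, of $D$ and of the past. The outcome for a pool $S$ is
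\begin{equation}\label{eq:model}
o(S)=\ind_{\{S\cap A\cap D\neq\emptyset\}}\vee\omega .
\end{equation}
A \emph{quantum test} applies the unitary $\ket S\ket b\mapsto\ket S\ket{b\oplus o(S)}$. The pair $(A,\omega)$ is hidden from the algorithm and is the same for all pools in the superposition. Between tests the algorithm may perform any quantum computation, without noise. On basis states this is the test of \cite{SM15}, and for $u=q=0$ it is the oracle of \cite{AM,Belovs}. We call a test \emph{faulty} if $\omega=1$.

An algorithm succeeds if it outputs $L$ items, none of which is in $D$. We use the parameters
\begin{equation}\label{eq:M0}
\alpha\triangleq\frac{L}{N-K+1},\qquad M_0\triangleq\sqrt K\arcsin\sqrt\alpha ,
\end{equation}
which satisfy $\sqrt{\alpha K}\le M_0\le\frac\pi2\sqrt{\alpha K}$. Asymptotic statements refer to any sequence of instances with
\begin{equation}\label{eq:regime}
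L\le N-K,\qquad L\to\infty,\qquad \alpha K\to\infty .
\end{equation}
Nothing else is assumed about $K/N$ or $L/N$.

Our algorithms keep an \emph{item register} with one qubit per item. When it holds $\ket S$, they can test a pool such as $S\cap Z$ by computing that pool in a scratch register and erasing it afterwards. They use tests in three ways.
\begin{enumerate}[(a)]
\item In a \emph{measured test}, the outcome qubit starts in $\ket0$ and is measured.
\item In a \emph{phase test}, the outcome qubit is in $(\ket0-\ket1)/\sqrt2$, so that $\ket S$ is multiplied by $(-1)^{o(S)}$.
\item In a \emph{Fourier test} on a set $Z$, a second register is prepared in the uniform superposition of the sets $X\subseteq Z$. A phase test is applied to $S\cap X$. The second register is then measured in the Hadamard basis, which returns a set $J\subseteq Z$.
\end{enumerate}

\begin{lemma}\label{lem:facts}
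Fix $Z$, and let the item register hold $\ket S$.
\begin{enumerate}[(a)]
\item Given the noise and the result, a measured test of $S\cap Z$ or a Fourier test on $Z$ multiplies $\ket S$ by a number that depends on $S$ only through $S\cap D$.
\item A Fourier test on $Z$ returns a subset of $S\cap Z\cap D$. If $S\cap Z\cap D=\{i\}$, it returns $\{i\}$ with probability $(1-u)(1-q)$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:facts}.

\section{Algorithms and Main Results}\label{sec:alg}
For $0<\theta\le\pi/2$, a \emph{$\theta$-sample} is a random subset of $[N]\setminus D$ that contains each non-defective item independently with probability $\sin^2\theta$. A $\frac\pi2$-sample is the complement of $D$. Both algorithms take $\theta$ as input and aim to output a $\theta$-sample.

\subsection{Zeno Based Algorithm}
A test does not disturb the qubit of a non-defective item. So if we rotate all the qubits slowly and keep testing, the non-defective qubits turn freely, while the tests hold the defective qubits near $\ket0$. A rotation by $1/\sqrt K$ lets only about one defective item into the pool. The following routine removes such items, even when the tests are noisy. Items are \emph{live} until they are discarded. For a test at \emph{level} $a$, a fresh set $Z$ is drawn by including each live item independently with probability $2^{-a}$.

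\begin{framed}
\noindent\textbf{Purge}:
\begin{itemize}
\item For $a=0,1,2,\dots$, make five measured tests of $S\cap Z$ at level $a$. Stop at the first level $\hat a$ that gives a negative outcome.
\item For $a=0,\dots,\hat a+3$, make $24\cdot2^a$ Fourier tests at level $a$. Discard every item that is returned.
\end{itemize}
\noindent\textbf{ZeAl} (Zeno based algorithm), with error parameter $\delta$:
\begin{itemize}
\item Start with all item qubits in $\ket0$, and put $n_0=\lceil\theta\sqrt K\rceil$.
\item Repeat $n_0$ times: apply $R(\theta/n_0)$ to every live qubit, and run \textbf{Purge}.
\item Run \textbf{Purge} another $\lceil\log_4(1/\delta)\rceil$ times.
\item Measure the item register, and output the live items whose qubit is $1$.
\end{itemize}
\end{framed}

\begin{theorem}[Recovery with \textbf{ZeAl}]\label{thm:ze}
Let $|D|\le K$, $u,q\le1/2$ and $0<\delta<1$. Then \textbf{ZeAl} makes $O(1+\theta\sqrt K+\log(1/\delta))$ tests in expectation, with an absolute implied constant. The non-defective items in its output form a $\theta$-sample. With probability at least $1-\delta$, the output contains no defective item.
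\end{theorem}
The proof is in Section~\ref{sec:prfze}.

\subsection{Wave Packet Based Algorithm}\label{sec:wa}
Now let $u=0$ and $|D|=K$. To get the best constant, we work in a frame that turns with the non-defective qubits, so that they stay in $\ket0$. Let $\ket\ell$ be the uniform superposition of the $\ell$-element subsets of $D$. For $0\le y\le\frac\pi2\sqrt K$, put $\varphi=y/\sqrt K$ and
\[
p_y(\ell)\triangleq\binom K\ell\sin^{2\ell}\varphi\,\cos^{2(K-\ell)}\varphi,\qquad
\ket{b_y}\triangleq\sum_{\ell=0}^K\sqrt{p_y(\ell)}\,\ket\ell .
\]
In $\ket{b_y}$ every defective qubit is in $R(\varphi)\ket0$ and every other qubit is in $\ket0$. The state $\ket{b_0}$ is known. From $\ket{b_y}$ we get a $\varphi$-sample by applying $R(-\varphi)$ to all qubits and measuring. The task is therefore to travel from $y=0$ to $y_*\triangleq\theta\sqrt K$.

A \emph{test at $y$} applies $R(-\varphi)$ to all item qubits, tests the resulting pool, and applies $R(\varphi)$. It returns the non-defective qubits to $\ket0$. If it is not faulty, its negative outcome corresponds to the projector $\ket{b_y}\bra{b_y}$. Thus a phase test at $y$ applies $2\ket{b_y}\bra{b_y}-I$, or $-I$ if it is faulty. The value of $y$ may be controlled by another register. Short distances can be covered slowly, as follows.

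\begin{lemma}[Gliding]\label{lem:glide}
Let $y(j)$ and $y'(j)$ be known functions of a control register, with $|y(j)-y'(j)|\le n$ for an integer $n$. There is a procedure that maps every state $\sum_j a_j\ket j\ket{b_{y(j)}}$ exactly to $\sum_j a_j\ket j\ket{b_{y'(j)}}$, up to a global sign, with $10n/(1-q)$ tests in expectation.
\end{lemma}
The proof is in Appendix~\ref{app:glide}. Most of the distance has to be covered at one unit of $y$ per non-faulty test. For $0<y<\frac\pi2\sqrt K$, define
\[
z_y(\ell)\triangleq\frac{\ell-K\sin^2\varphi}{\sqrt K\sin\varphi\cos\varphi},\qquad
\ket{d_y}\triangleq\sum_\ell z_y(\ell)\sqrt{p_y(\ell)}\,\ket\ell .
\]
Under $p_y$, the variable $z_y$ has mean $0$ and variance $1$. Hence $\ket{d_y}$ is a unit vector orthogonal to $\ket{b_y}$.

Let $W=\lceil y_*^{3/4}\rceil$, $\tau=W^{-3}$ and $t_1=\lfloor y_*\rfloor-2W$. A \emph{position register} holds a number $y\in\tau\mathbb Z\cap[0,y_*]$. For integers $W\le t\le t_1$, let
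\[
g_t(y)\triangleq\frac{8}{3W}\sin^4\frac{\pi(y-t)}{W}\quad\text{for } t\le y\le t+W,
\]
and $g_t(y)=0$ otherwise. Then $\tau\sum_yg_t(y)=1$, and we can define the unit vectors
\begin{equation}\label{eq:packets}
\Psi_t^0\triangleq\sum_y\sqrt{\tau g_t(y)}\,\ket y\ket{b_y},\qquad
\Psi_t^\pm\triangleq\sum_y\sqrt{\tau g_t(y)}\,\ket y\,\frac{\ket{b_y}\pm\ket{d_y}}{\sqrt2}.
\end{equation}
A phase test at the position held in the register maps $\Psi_t^-$ to $\Psi_t^+$, or to $-\Psi_t^-$ if it is faulty.

Call an operator \emph{free} if it acts on the position register, is controlled by the Hamming weight of the item register, and depends on $D$ only through $K$. Free unitaries and free measurements need no tests.

\begin{proposition}\label{prop:packet}
There are free unitaries $V_{\rm in},V_{\rm out},V_t$ and free projectors $E_t$, for $W\le t<t_1$, such that
\begin{enumerate}[(a)]
\item $\|V_{\rm in}\Psi_W^0-\Psi_W^-\|+\|V_{\rm out}\Psi_{t_1}^--\Psi_{t_1}^0\|=O(W^{-1/2})$,
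\item $\|V_t\Psi_t^+-\Psi_{t+1}^-\|=O(W^{-3/2})$,
\item $\|E_t\Psi_t^-\|+\|(I-E_t)\Psi_t^+\|=O(W^{-3/2})$.
\end{enumerate}
\end{proposition}
Part (b) says that a non-faulty test advances the packet by one unit. Part (c) says that we can find out whether a test was faulty while hardly disturbing the packet. The operators are constructed in Section~\ref{sec:prfpacket}.

\begin{framed}
\noindent\textbf{WaAl} (Wave packet based algorithm):
\begin{itemize}
\item Prepare $\sum_y\sqrt{\tau g_W(y)}\ket y\ket{b_0}$, glide to $\Psi_W^0$, and apply $V_{\rm in}$.
\item For $t=W,\dots,t_1-1$: make a phase test at the position held in the register, and measure $\{E_t,I-E_t\}$. Repeat until the result is $E_t$, and then apply $V_t$.
\item Apply $V_{\rm out}$, and glide from every position $y$ to $y_*$.
\item Apply $R(-\theta)$ to all item qubits, measure them, and output the resulting set.
\end{itemize}
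The algorithm aborts if it would exceed $(y_*+y_*^{7/8})/(1-q)$ tests.
\end{framed}

\begin{theorem}[Recovery with \textbf{WaAl}]\label{thm:wa}
Let $|D|=K$ and $u=0$, and fix $q\in[0,1)$. Let $y_*=\theta\sqrt K$ be sufficiently large. Then \textbf{WaAl} makes at most $(y_*+y_*^{7/8})/(1-q)$ tests, and its output is within total variation distance $O(y_*^{-1/8})$ of a $\theta$-sample. The implied constant depends only on $q$.
\end{theorem}
The proof is in Section~\ref{sec:prfwa}.

\subsection{Converse and Threshold}
\begin{theorem}[Strong converse]\label{thm:conv}
Fix $q\in[0,1)$ and $\epsilon\in(0,1)$, and let $u$ be arbitrary. Let $D$ be a uniformly random $K$-element set, and assume \eqref{eq:regime}. Every quantum algorithm that makes at most $(1-\epsilon)M_0/(1-q)$ tests succeeds with probability $o(1)$.
\end{theorem}
The proof is in Section~\ref{sec:prfconv}. The three theorems combine as follows.

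\begin{corollary}\label{cor:main}
Fix $p_0\in(0,1)$. Let $Q$ be the least number of tests with which a quantum algorithm can succeed with probability at least $p_0$ for every $D$ of size $K$. Assume \eqref{eq:regime}.
\begin{enumerate}[(a)]
\item If $u=0$ and $q<1$ is fixed, then
\[
Q=(1+o(1))\,\frac{\sqrt K\arcsin\sqrt\alpha}{1-q}.
\]
In particular, if $K\to\infty$ and $N-K\to\infty$, then identifying $D$ takes $\big(\frac{\pi}{2(1-q)}+o(1)\big)\sqrt K$ tests.
\item If $u,q\le1/2$, then $Q=\Theta(\sqrt{\alpha K})$.
\end{enumerate}
\end{corollary}

\section{Discussion on the Theoretical Guarantees}\label{sec:disc}
\begin{enumerate}[(a)]
\item Comparison with classical tests: For fixed random coins, a classical algorithm with $M$ tests has at most $2^M$ possible outputs. Each of them avoids a random $D$ with probability at most $(1-L/N)^K$. For $K\le N/2$ it therefore needs $\Omega(\alpha K)$ tests, even if it is adaptive and there is no noise. The quantum saving is then at least quadratic, and it persists under constant noise.

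\item Variation with $L$: For small $\alpha$ we have $M_0\approx\sqrt{\alpha K}$, so the cost grows like $\sqrt L$. Finding a quarter, a half and three quarters of the non-defective items costs, asymptotically, $1/3$, $1/2$ and $2/3$ as much as identifying $D$. For quantum tests without dilution, this gives the exact saving of the direct approach advocated in \cite{SM13,SM15} over full identification.

\item The condition $L\to\infty$: It cannot be dropped from Theorem~\ref{thm:conv}. If $L=1$, $u=q=0$ and $1\ll N-K\ll K$, then Grover search on single items succeeds with $(\pi/4+o(1))M_0$ tests.

\item Noise: In unstructured search, queries that act as the identity with constant probability destroy the speed-up \cite{RS}. A faulty phase test also acts as the identity, up to a sign. Here such faults cost only the factor $1/(1-q)$, which is what they would cost if they were announced. These statements concern the noise \eqref{eq:model}. They do not cover noise that decoheres the qubits of non-defective items.

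\item Knowledge of the parameters: \textbf{ZeAl} uses neither $u$ nor $q$, and overestimating $K$ by a factor $\Delta$ costs a factor $\sqrt\Delta$ in its bound. Our analysis of \textbf{WaAl} needs $K$ exactly.

\item Operational complexity: \textbf{ZeAl} uses $O(N)$ gates per test. For each test, \textbf{WaAl} computes Hamming weights and applies $N$ controlled rotations. It also applies explicit operators to the position register, whose dimension is $K^{O(1)}$. This takes $O(N\log N)+K^{O(1)}$ gates per test.

\item Adaptivity: The algorithms of \cite{SM15} are non-adaptive, while ours are sequential. The next proposition, proved in Appendix~\ref{app:rounds}, shows that this is necessary.
\end{enumerate}

\begin{proposition}\label{prop:rounds}
Suppose that a quantum algorithm makes $M$ tests in $r$ rounds of prescribed sizes, with the tests of each round applied in parallel. If it succeeds with probability at least $1/2$ on a uniformly random $D$, and $\alpha K\to\infty$, then $M\ge(1/8-o(1))\,\alpha K/r$.
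\end{proposition}

\section{Proofs of the Main Results}\label{sec:proofs}
\subsection{Proof of Theorem~\ref{thm:ze}}\label{sec:prfze}
By Lemma~\ref{lem:facts}, \textbf{Purge} discards only defective items and acts as the identity on the non-defective qubits. These qubits therefore end in the state $R(\theta)\ket0$, independently of each other and of everything else. So the non-defective part of the output is a $\theta$-sample.

\subsubsection{One run of \textbf{Purge}}
Suppose first that the item register holds a basis state $\ket S$, and let $n$ be the number of live defective items in $S$. We claim that \textbf{Purge} makes $O(1+n)$ tests in expectation, and leaves at most $n/4$ of these items live in expectation.

A measured test at level $a$ is negative with probability $(1-q)(1-(1-u)2^{-a})^n$. If $2^a\ge2n$, this is at least $1/4$, so the level has no negative outcome with probability at most $(3/4)^5<1/4$. Hence $\E\,2^{\hat a}=O(1+n)$. The number of tests is $O(2^{\hat a})$, which proves the first claim.

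For the second, let $n\ge1$ and $a^*=\lceil\log_2n\rceil$. A measured test at level $a$ is negative with probability at most $\exp(-n2^{-a-1})$, and $n>2^{a^*-1}$. Therefore
\[
\Pr(\hat a+3<a^*)\le5\sum_{j\ge1}\exp(-2^{j+1})<1/8 .
\]
Outside this event, the Fourier tests at level $a^*$ are carried out. Let $i\in S$ be live and defective. In each such test, $Z$ contains $i$ and no other defective item of $S$ with probability at least $2^{-a^*}(1-2^{-a^*})^{n-1}\ge2^{-a^*}/e$. By Lemma~\ref{lem:facts}(b), $i$ is then discarded with probability at least $1/4$. So $i$ survives this level with probability at most $\exp(-6/e)<1/8$. This proves the second claim.

Now let the state be arbitrary. All measurement operators of \textbf{Purge} are diagonal in the basis $\ket S$. Hence the joint law of its results and of a measurement of $S$ is the same whether $S$ is measured before or after it. Both claims thus hold with $n$ replaced by its expectation.

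\subsubsection{The whole algorithm}
Let $\psi$ be the state of the item register given all past results, coins and noise. Let $\pi_i$ project qubit $i$ onto $\ket1$, and put
\[
\nu=\E\sum_{i\in D\text{ live}}\|\pi_i\psi\|^2 .
\]
Since $\|R(\theta/n_0)-I\|\le1/\sqrt K$, a rotation step increases each $\|\pi_i\psi\|$ by at most $1/\sqrt K$. By Minkowski's inequality it increases $\sqrt\nu$ by at most $1$. A run of \textbf{Purge} multiplies $\sqrt\nu$ by at most $1/2$. Initially $\nu=0$, so by induction $\nu\le4$ before each run and $\nu\le1$ after it. Each run therefore makes $O(1)$ tests in expectation. The final runs bring $\nu$ down to at most $\delta$, and $\nu$ is the expected number of defective items in the output. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:packet}}\label{sec:prfpacket}
For $\star\in\{0,+,-\}$, write $\Psi_t^\star=\sum_\ell\chi_t^\star(\ell)\otimes\ket\ell$. By \eqref{eq:packets}, the $\chi_t^\star(\ell)$ are explicit real vectors of the position register that depend on $D$ only through $K$. Put
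\[
\mu_t^\star(\ell)=\|\chi_t^\star(\ell)\|^2,\qquad \rho_t(\ell)=\langle\chi_t^+(\ell),\chi_t^-(\ell)\rangle .
\]
Then
\begin{equation}\label{eq:sums}
\mu_t^0=\tau\sum_yg_t\,p_y,\qquad
\mu_t^\pm=\tau\sum_yg_t\,\frac{(1\pm z_y)^2}{2}\,p_y,\qquad
\rho_t=\tau\sum_yg_t\,\frac{1-z_y^2}{2}\,p_y .
\end{equation}
Consider two states of this form, with vectors $\chi(\ell),\tilde\chi(\ell)$ and squared norms $\mu,\tilde\mu$. For each $\ell$, rotate $\chi(\ell)$ into the direction of $\tilde\chi(\ell)$. This is a free unitary, and it leaves the squared distance
\begin{equation}\label{eq:align}
\sum_\ell\big(\sqrt{\mu(\ell)}-\sqrt{\tilde\mu(\ell)}\big)^2\le\|\mu-\tilde\mu\|_1 ,
\end{equation}
where $\|\cdot\|_1$ is the sum of absolute values over $\ell$. For (a) and (b) it thus suffices to compare the functions in \eqref{eq:sums}.

\subsubsection{Binomial identities}
Primes denote derivatives in $y$. Let $\kappa(y)=\frac2{\sqrt K}\cot\frac{2y}{\sqrt K}$. Direct differentiation gives $p_y'=2z_yp_y$ and $z_y'=-2-\kappa z_y$. Hence $z_y^2p_y=p_y+(p_y''+\kappa p_y')/4$, and
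\begin{equation}\label{eq:ident}
\frac{(1\pm z_y)^2}{2}\,p_y=p_y\pm\frac{p_y'}2+\frac{p_y''+\kappa p_y'}{8},\qquad
\frac{1-z_y^2}{2}\,p_y=-\frac{p_y''+\kappa p_y'}{8}.
\end{equation}
The support of $g_t$ is at distance at least $W$ from both $0$ and $\frac\pi2\sqrt K$. On this support, $\kappa^{(j)}=O(W^{-1-j})$ for $j\le2$. Moreover $K\sin^2\varphi\cos^2\varphi\ge1$ there, so $\sum_\ell z_y^4p_y\le4$. The function $g_t$ has three continuous derivatives on $\mathbb R$, with $\int|g_t^{(j)}|=O(W^{-j})$ for $j\le3$.

Replacing a sum $\tau\sum_yf(y,\ell)$ by $\int f(y,\ell)\,dy$ changes it by at most $\tau\int\sum_\ell|\partial_yf|\,dy$ in $\|\cdot\|_1$. By the bounds above, this is $O(\tau)$ for each sum in \eqref{eq:sums}. Put
\[
v_t=\big(g_t''-(\kappa g_t)'\big)/8 .
\]
Substituting \eqref{eq:ident} and integrating by parts gives, with errors $O(W^{-3})$ in $\|\cdot\|_1$,
\begin{equation}\label{eq:mix}
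\mu_t^0\approx\int g_t\,p_y\,dy,\qquad
\mu_t^\pm\approx\int\Big(g_t\mp\frac{g_t'}2+v_t\Big)p_y\,dy,\qquad
\rho_t\approx-\int v_t\,p_y\,dy .
\end{equation}

\subsubsection{Parts (a) and (b)}
Since $\|p_y\|_1=1$, \eqref{eq:mix} gives $\|\mu_t^--\mu_t^0\|_1=O(1/W)$. With \eqref{eq:align}, this proves (a). Similarly,
\[
\|\mu_t^+-\mu_{t+1}^-\|_1\le\int\Big|g_t-g_{t+1}-\frac{g_t'+g_{t+1}'}2\Big|+\int|v_t-v_{t+1}|+O(W^{-3}).
\]
Because $g_{t+1}(y)=g_t(y-1)$, the first integrand is the error of the trapezoid rule for $\int_{y-1}^yg_t'$. It is at most $\int_{y-1}^y|g_t'''|$, so the first integral is $O(W^{-3})$.

For the second, let $f=g_t-g_{t+1}$. Then $\int|f^{(j)}|=O(W^{-1-j})$ for $j\le2$, and $8(v_t-v_{t+1})=f''-\kappa f'-\kappa'f$. So the second integral is also $O(W^{-3})$. With \eqref{eq:align}, this proves (b).

\subsubsection{Part (c)}
We drop the index $t$. For each $\ell$, let $E$ project onto $\chi^+(\ell)$ if $\mu^+(\ell)\ge\mu^-(\ell)$, and onto the orthogonal complement of $\chi^-(\ell)$ otherwise. Reading $0/0$ as $0$, we have
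\[
\|E\Psi^-\|^2+\|(I-E)\Psi^+\|^2=\sum_\ell e(\ell),\qquad e\triangleq\frac{\rho^2}{\max(\mu^+,\mu^-)} .
\]
Since $|\rho|\le\max(\mu^+,\mu^-)$, we have $e\le|\rho|$. Since $\mu^++\mu^-\ge\mu^0$ by \eqref{eq:sums}, we also have $e\le2\rho^2/\mu^0$.

Turning the last integral in \eqref{eq:mix} back into a sum, write $\rho=\bar\rho+\xi$ with $\bar\rho=-\tau\sum_yv\,p_y$ and $\|\xi\|_1=O(W^{-3})$. If $|\xi|>|\bar\rho|$ then $e\le2|\xi|$. Otherwise $e\le8\bar\rho^2/\mu^0$. By the Cauchy--Schwarz inequality, $\bar\rho^2\le\mu^0\cdot\tau\sum_y(v^2/g)\,p_y$. Therefore
\[
\sum_\ell e(\ell)\le2\|\xi\|_1+8\tau\sum_y\frac{v^2}{g}.
\]
On the support of $g$ we have $|v|=O\big(W^{-3}\sin^2(\pi(y-t)/W)\big)$, so $v^2/g=O(W^{-5})$. The last term is thus $O(W^{-4})$, and (c) follows. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:wa}}\label{sec:prfwa}
Allot $y_*^{7/8}/(4(1-q))$ tests to each glide, and $(y_*+y_*^{7/8}/2)/(1-q)$ tests to the main loop. The glides cover distances of at most $2W+1$. By Lemma~\ref{lem:glide} and Markov's inequality, a glide that starts in its intended state exceeds its allotment with probability $O(y_*^{-1/8})$. By Chebyshev's inequality, the tests allotted to the main loop include at least $y_*$ non-faulty ones, except with probability $O(y_*^{-3/4})$.

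The first glide produces $\Psi_W^0$ exactly. Fix a pattern of faults for the main loop with at least $y_*$ non-faulty tests. Follow the branch in which every measurement gives $I-E_t$ after a faulty test and $E_t$ after a non-faulty one. In this branch the loop ends within its allotment.

Every step of the branch is a linear contraction. By Proposition~\ref{prop:packet}, a faulty step maps $\Psi_t^-$ to within $O(W^{-3/2})$ of $-\Psi_t^-$. A non-faulty step maps it to within $O(W^{-3/2})$ of $\Psi_{t+1}^-$. So after $V_{\rm out}$, the unnormalized state of the branch is within
\[
O\big(y_*W^{-3/2}+W^{-1/2}\big)=O(y_*^{-1/8})
\]
of $\pm\Psi_{t_1}^0$. The branch thus has probability $1-O(y_*^{-1/8})$, and its normalized state is within trace distance $O(y_*^{-1/8})$ of $\Psi_{t_1}^0$.

Started from $\Psi_{t_1}^0$, the second glide leaves the item register in $\ket{b_{y_*}}$, and the output is an exact $\theta$-sample. Quantum operations do not increase trace distance, so the theorem follows. \hfill$\square$

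\subsection{Proof of Theorem~\ref{thm:conv}}\label{sec:prfconv}
Condition on all the noise variables, which are independent of $D$. A faulty test is then a unitary that does not depend on $D$. Any other test is a noiseless test of the pool $S\cap A$. With probability $1-o(1)$, at most $(1-\epsilon/2)M_0$ tests are not faulty. It therefore suffices to treat algorithms with $T\le(1-\epsilon/2)M_0$ noiseless tests.

Defer all measurements to the end, and keep $D$ in an extra register that starts in the uniform superposition of the $K$-element sets. On this register, let $\Pi_S$ be the projector onto the sets disjoint from $S$. View the outcome qubit in the Hadamard basis. Then a test applies $I$ or $2\Pi_S-I$ to the extra register, controlled by the registers of the algorithm. No other operation touches the extra register.

Put $m=N-K$. Let $P$ be the transition matrix of the following walk on $K$-element sets: remove a random element, and then add one of the $m+1$ non-members at random. For a function $f$ on $k$-element sets, define
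\[
(\partial f)(C)=\sum_{i\notin C}f(C+i),\qquad(\partial^\dagger f)(C)=\sum_{i\in C}f(C-i),
\]
on sets of size $k-1$ and $k+1$, respectively. Then $P=c\,\partial^\dagger\partial$ with $c=1/(K(m+1))$. So $H\triangleq I-P$ satisfies $0\preceq H\preceq I$, and it annihilates the initial state. We will show that success requires $H$ to reach about $\alpha$, and that a test raises $\sqrt K\arcsin\sqrt H$ by at most about $1$.

\begin{proposition}\label{prop:op}
Let $K\ge2$ and $1\le|S|\le m$, and put $\sigma=|S|/(m+1)$ and $\Pi=\Pi_S$. Let $\iota$ be the inclusion map of the range of $\Pi$, and define $H_0=\iota^\dagger H\iota$ and $B=H\iota-\iota H_0=(I-\Pi)H\iota$. Then
\begin{enumerate}[(a)]
\item $\sigma I\preceq H_0\preceq I$ and $B^\dagger B=\frac\sigma K(I-H_0)$,
\item $\eta\triangleq\|HB-BH_0\|\le\frac{3\sigma}K+\big(\frac1K+\frac1m\big)\sqrt{\frac\sigma K}$,
\item $\|\ind_{\{H\le a\}}\Pi\|\le\frac{\sqrt{\sigma/K}}{\sigma-a}$ for $0\le a<\sigma$.
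\end{enumerate}
\end{proposition}
The proof is in Appendix~\ref{app:op}. For pools of any other size, $\Pi_S$ is $I$ or $0$.

\subsubsection{A weight function}
Fix a constant $\gamma\ge1$. Choose $\beta>0$ with $2\arcsin\sqrt\beta\le\epsilon/4$. Let $\zeta:\mathbb R\to[0,1]$ be smooth, compactly supported in $(0,1)$, and equal to $1$ on $[\beta,1-\beta]$. Define
\[
G(x)=\frac{\sqrt\alpha}{\arcsin\sqrt\alpha}\int_0^x\frac{\zeta(s)\,ds}{2\sqrt{s(1-\alpha s)}},\qquad F(h)=\exp\big(\gamma G(h/\alpha)\big).
\]
Without the factor $\zeta$ we would have $G(1)=1$, and $G'(s)$ would be at most $1/(2\sqrt{s(1-s)})$. Hence $G(1-\beta)\ge1-\epsilon/4$. The function $F$ is non-decreasing, with $F(0)=1$ and $F\le e^\gamma$, and it is constant for $h\ge\alpha$. It satisfies
\begin{equation}\label{eq:F}
F\big((1-\beta)\alpha\big)\ge e^{\gamma(1-\epsilon/4)},\qquad
\frac{F'(h)}{F(h)}\sqrt{\frac{h(1-h)}K}\le\frac\gamma{2M_0}\quad(0\le h\le1).
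\end{equation}
In the rest of the proof, implied constants may depend on $\epsilon$ and $\gamma$.

The functions $e^{\pm\gamma G(x)}-e^{\pm\gamma G(1)}$ on $x\ge0$ extend to smooth functions supported in $[-1,1]$, with derivatives bounded uniformly in $\alpha$. So for $f=F$ and for $f=1/F$ we can write, on $[0,1]$,
\begin{equation}\label{eq:fourier}
f(h)=f(1)+\int\hat f(t)e^{ith}\,dt,\qquad\int|t|^j|\hat f(t)|\,dt=O(\alpha^{-j})\quad(j=1,2).
\end{equation}

\subsubsection{The effect of one test}
We claim that, uniformly in $S$,
\begin{equation}\label{eq:step}
\big\|F(H)(2\Pi-I)F(H)^{-1}\big\|\le1+\frac{\gamma+o(1)}{M_0}.
\end{equation}
The operator on the left equals $(2\Pi-I)+2[F(H),\Pi]F(H)^{-1}$, so it suffices to bound the second term. Let $C_0\ge2$ be a large constant.

Suppose first that $\sigma\ge C_0\alpha$. The function $F-F(1)$ vanishes above $\alpha$, so Proposition~\ref{prop:op}(c) gives
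\[
\|(F(H)-F(1))\Pi\|\le2e^\gamma/\sqrt{\sigma K}.
\]
Since $\|F(H)^{-1}\|\le1$, the second term has norm at most $8e^\gamma/\sqrt{C_0\alpha K}$. This is at most $\gamma/M_0$ if $C_0$ is large enough.

Now suppose that $\sigma<C_0\alpha$. For any operator $Y$ defined on the range of $\Pi$,
\[
e^{itH}Y-Ye^{itH_0}=i\int_0^te^{i(t-s)H}(HY-YH_0)e^{isH_0}\,ds .
\]
For $Y=\iota$ this has norm at most $|t|\,\|B\|$, and for $Y=B$ it has norm at most $|t|\eta$. Using the second bound inside the integral for $Y=\iota$ gives
\[
\|e^{itH}\iota-\iota e^{itH_0}-itBe^{itH_0}\|\le\eta t^2/2 .
\]
We integrate these three bounds against $\hat f$ in \eqref{eq:fourier} and obtain, with errors in operator norm,
\begin{align*}
F(H)\iota&=\iota F(H_0)+BF'(H_0)+O(\eta/\alpha^2),\\
F(H)^{-1}\iota&=\iota F(H_0)^{-1}+O(\|B\|/\alpha),\\
F(H)^{-1}B&=BF(H_0)^{-1}+O(\eta/\alpha).
\end{align*}
Since $\Pi=\iota\iota^\dagger$, the first line and its adjoint give
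\[
[F(H),\Pi]=BF'(H_0)\iota^\dagger-\iota F'(H_0)B^\dagger+O(\eta/\alpha^2).
\]
Multiply on the right by $F(H)^{-1}$, and use the adjoints of the other two lines together with $F'=O(1/\alpha)$. This gives
\[
[F(H),\Pi]F(H)^{-1}=X-X^\dagger+O\Big(\frac{\|B\|^2+\eta}{\alpha^2}\Big),\qquad X\triangleq B\,\frac{F'}{F}(H_0)\,\iota^\dagger .
\]
We have $X=(I-\Pi)X\Pi$, so $\|X-X^\dagger\|=\|X\|$. Proposition~\ref{prop:op}(a) implies $B^\dagger B\preceq H_0(I-H_0)/K$. By \eqref{eq:F}, it follows that $\|X\|\le\gamma/(2M_0)$.

By Proposition~\ref{prop:op}(a) and (b), the error term is
\[
O\Big(\frac1{\alpha K}+\frac1{\sqrt{\alpha K}}\Big(\frac1{\alpha K}+\frac1{\alpha m}\Big)\Big).
\]
This is $o(1/M_0)$ by \eqref{eq:regime}, because $\alpha m\ge L/2$. This proves \eqref{eq:step}.

\subsubsection{The output}
The operations between tests commute with $H$, and initially $\|F(H)\psi\|=1$. By \eqref{eq:step}, the final state $\psi$ satisfies $\|F(H)\psi\|\le e^{\gamma(1-\epsilon/2)+o(1)}$. With $a=(1-\beta)\alpha$, \eqref{eq:F} then gives
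\[
\|\ind_{\{H>a\}}\psi\|\le e^{-\gamma\epsilon/4+o(1)} .
\]
Success corresponds to the projector $\sum_{|S|=L}\ket S\bra S\otimes\Pi_S$, where $S$ is the output. Proposition~\ref{prop:op}(c) with $\sigma=\alpha$ shows that, for every $0\le a<\alpha$,
\begin{equation}\label{eq:out}
\sqrt{\Pr(\text{success})}\le\|\ind_{\{H>a\}}\psi\|+\frac{\sqrt{\alpha/K}}{\alpha-a}.
\end{equation}
For our choice of $a$, the last term is $1/(\beta\sqrt{\alpha K})=o(1)$. So the success probability is at most $e^{-\gamma\epsilon/2}+o(1)$. Since $\gamma$ was arbitrary, the theorem follows. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:main}}
The lower bounds follow from Theorem~\ref{thm:conv}. For the upper bounds, choose $\theta$ by
\[
\sin^2\theta=\min\{1,(L+L^{2/3})/(N-K)\}.
\]
By the Chernoff bound, a $\theta$-sample has at least $L$ elements with probability at least $1-\exp(-L^{1/3}/4)$. We have $\alpha\le\sin^2\theta\le(1+o(1))\alpha$. The function $\arcsin\sqrt x/\sqrt x$ is uniformly continuous and at least $1$ on $(0,1]$, so $\theta\sqrt K=(1+o(1))M_0$.

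For (a), run \textbf{WaAl} and return any $L$ items of its output. The case $L=N-K$ is the identification of $D$, and there $\alpha\to1$.

For (b), run \textbf{ZeAl} with $\delta=(1-p_0)/3$, and stop it once it exceeds $1/\delta$ times the bound of Theorem~\ref{thm:ze}. By Markov's inequality, it succeeds with probability at least $1-2\delta-o(1)\ge p_0$. \hfill$\square$

\section{Conclusions}\label{sec:concl}
For adaptive quantum tests with additive noise and known $K$, we have shown that the threshold for finding $L$ non-defective items in the regime \eqref{eq:regime} is $\sqrt K\arcsin\sqrt\alpha/(1-q)$. A polynomial-time algorithm attains it. Its endpoint gives the constant $\pi/2$ for noiseless quantum group testing. Dilution and additive noise of rates up to $1/2$ change the number of tests by at most a constant factor.

Two constants are not determined here. The first is the threshold for a fixed dilution rate $u>0$. The second is the threshold when only an upper bound on $|D|$ is known. In both cases, for $u,q\le1/2$, Theorems~\ref{thm:ze} and~\ref{thm:conv} give the order.

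\appendix
\subsection{Proof of Lemma~\ref{lem:facts}}\label{app:facts}
A measured test multiplies $\ket S$ by the indicator that $o(S\cap Z)$ equals the result. A Fourier test with result $J$ multiplies it by
\[
2^{-|Z|}\sum_{X\subseteq Z}(-1)^{|X\cap J|+o(S\cap X)} .
\]
By \eqref{eq:model}, $o(S\cap X)$ depends only on $S\cap X\cap D$. This gives (a). If $J$ contains an item outside $S\cap D$, then toggling that item in $X$ shows that the sum is zero. Finally, let $S\cap Z\cap D=\{i\}$. If $i\in A$ and $\omega=0$, then $o(S\cap X)=\ind_{\{i\in X\}}$ and the result is $\{i\}$. Otherwise $o(S\cap X)$ does not depend on $X$, and the result is empty. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:glide}}\label{app:glide}
By dividing each path into $n$ equal steps, we may assume that $n=1$. Then
\[
\langle b_{y(j)}|b_{y'(j)}\rangle=\cos^K\frac{y(j)-y'(j)}{\sqrt K}\ge\Big(1-\frac1{2K}\Big)^K\ge\frac12 .
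\]
Add an auxiliary qubit, and choose known angles $\phi_j$ so that
\[
\mathbf s_j=\ket{b_{y(j)}}\ket0\qquad\text{and}\qquad\mathbf t_j=\ket{b_{y'(j)}}\otimes R(\phi_j)\ket0
\]
have inner product exactly $1/2$ for every $j$.

We make the auxiliary qubit behave like one more defective item, by testing the whole population whenever that qubit is $1$. With rotations controlled by $j$, a non-faulty measured test then measures the projector onto $\mathbf s_j$ or onto $\mathbf t_j$, as we choose. The negative outcome corresponds to the projector. A faulty test reports a positive outcome and leaves the state unchanged.

The procedure picks one of these two tests by a fair coin, and repeats until a $\mathbf t$-test is negative. It then undoes $R(\phi_j)$. All the inner products are equal, so we can identify the planes spanned by $\mathbf s_j,\mathbf t_j$ with a single plane containing fixed vectors $\mathbf s,\mathbf t$. The state is a tensor product of $\sum_ja_j\ket j$ and a vector in this plane, and the tests act only on the second factor. Hence the procedure ends in the required state.

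It remains to count the non-faulty tests. Repeating the same measurement has no effect. The first $\mathbf t$-test comes after $2$ tests on average, and it fails with probability $3/4$. After a failure the state is orthogonal to $\mathbf t$. Waiting for an $\mathbf s$-test and then a $\mathbf t$-test takes $4$ tests on average, and it succeeds with probability $2\cdot\frac14\cdot\frac34=\frac38$. The expected number of non-faulty tests is therefore $2+\frac34\cdot4\cdot\frac83=10$. By Wald's identity, the expected total is $10/(1-q)$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:op}}\label{app:op}
Let $s=|S|$, so that $sc=\sigma/K$. Say that a set lies in \emph{layer} $j$ if it has $j$ elements in $S$. Put $P_0=\iota^\dagger P\iota=I-H_0$ and $P_+=(I-\Pi)P\iota=-B$.

(a) The matrix $P_0$ is symmetric and non-negative, with row sums $1-\sigma$. So $H_0\succeq\sigma I$, and $H_0\preceq I$ follows from $P\succeq0$. Let $f$ be supported on layer $0$. Then $P_+f$ is supported on layer $1$, and
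\begin{equation}\label{eq:Pplus}
(P_+f)(C+j)=c\,(\partial f)(C)\qquad\text{for } j\in S,\ C\cap S=\emptyset,\ |C|=K-1 .
\end{equation}
The function $\partial f$ vanishes on all other sets $C$. Hence
\[
\|Bf\|^2=sc^2\|\partial f\|^2=sc\,\langle f,P_0f\rangle,
\]
which is the stated identity.

(b) We have $HB-BH_0=PP_+-P_+P_0$, and this operator takes values in layers $0$, $1$ and $2$. Its part in layer $0$ is $B^\dagger B$, which has norm at most $\sigma/K$.

The walk moves from layer $1$ to layer $2$ with probability at most $\sigma$, and from layer $2$ to layer $1$ with probability at most $2/K$. By the Schur test, this block of $P$ has norm at most $\sqrt{2\sigma/K}$. So the part in layer $2$ has norm at most $\sqrt2\,\sigma/K$.

For layer $1$, let $\partial$ and $\partial^\dagger$ now refer to the ground set $[N]\setminus S$. In a step from $C+j$, the removed element is either $j$ or an element of $C$. So \eqref{eq:Pplus} gives
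\[
(PP_+f)(C+j)=c^2\big(s\,\partial f+\partial^\dagger\partial\,\partial f\big)(C).
\]
On functions of $(K-1)$-element sets, $\partial\partial^\dagger-\partial^\dagger\partial=(N-s-2K+2)I$, since the two products differ only on the diagonal. Also $c\,\partial^\dagger\partial f=P_0f$. Therefore the part of $PP_+-P_+P_0$ in layer $1$ equals $c\,(2s-m+K-2)P_+$. As $1\le s\le m$, its norm is at most
\[
c\,(m+K)\|B\|\le\Big(\frac1K+\frac1m\Big)\sqrt{\frac\sigma K}.
\]
Adding the three parts proves (b).

(c) This is the argument of Davis and Kahan \cite{DK}. Let $E=\ind_{\{H\le a\}}$. From $H\iota-\iota H_0=B$ we get $E\iota=(HE\iota-EB)H_0^{-1}$. Hence $\sigma\|E\iota\|\le a\|E\iota\|+\|B\|$. Now use $\|B\|\le\sqrt{\sigma/K}$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:rounds}}\label{app:rounds}
The argument is in the style of the parallel adversary method \cite{JMW}. We use the setting of Section~\ref{sec:prfconv}. Since the noise can be simulated, we may assume that the tests are noiseless. Write the joint state as $\psi=\sum_D\ket D\otimes\psi_D$. From $P=c\,\partial^\dagger\partial$ we get
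\[
\langle\psi,H\psi\rangle=\min_{(\phi_C)}\frac1K\sum_D\sum_{i\in D}\|\psi_D-\phi_{D-i}\|^2 .
\]
The minimum is over vectors indexed by the $(K-1)$-element sets, and it is attained when $\phi_C$ is the average of the $\psi_{C+i}$.

Consider a round of $M_t$ tests, and let $U_C$ be the unitary that it applies when the defective set is $C$. We have
\[
\|U_D\psi_D-U_{D-i}\phi_{D-i}\|\le\|\psi_D-\phi_{D-i}\|+\|(U_D-U_{D-i})\psi_D\| .
\]
With the outcome qubits in the Hadamard basis, all these unitaries are diagonal with entries $\pm1$. For given pools, removing $i$ changes the entry only if $i$ is the sole defective item of some pool. Hence
\[
\sum_{i\in D}\|(U_D-U_{D-i})\psi_D\|^2\le4M_t\|\psi_D\|^2 .
\]
By Minkowski's inequality, the round increases $\langle\psi,H\psi\rangle^{1/2}$ by at most $2\sqrt{M_t/K}$. Summing over the rounds and using the Cauchy--Schwarz inequality, we get $\langle\psi,H\psi\rangle\le4rM/K$ for the final state.

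On the other hand, \eqref{eq:out} with $a=(1-(\alpha K)^{-1/4})\alpha$ gives $\langle\psi,H\psi\rangle\ge(1/2-o(1))\alpha$. The two bounds prove the proposition. \hfill$\square$

\end{document}
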